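# Max-Cut on graphs of bounded degree without triangle constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha\simeq 0.87856$ be the approximation ratio of Goemans and Williamson for Max-Cut. The known algorithms that beat $\alpha$ on graphs of degree at most $\Delta$ add triangle constraints to the semidefinite relaxation. We determine how good the relaxation is without them: on these graphs, the worst ratio between the maximum cut and the value of the relaxation is $\alpha+\Theta(1/\Delta^2)$. With triangle constraints the ratio is known to be $\alpha+\Omega(1/(\Delta\log\Delta))$. So the constraints are not needed in order to beat $\alpha$, but for large $\Delta$ they multiply the gain by nearly $\Delta$.

More generally, fix an angle $\theta<\pi$ that is at least the critical angle $\theta_0\simeq2.3311$. Among graphs of degree at most $\Delta$ whose relaxation has relative value at least $(1-\cos\theta)/2$, the smallest relative maximum cut is $\theta/\pi+\Theta_\theta(1/\Delta^2)$. The only exceptions are the angles $\theta=\pi-\pi/q$ with $q$ odd, where it is exactly $\theta/\pi$.

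## 1 Introduction

Let $G=(V,E)$ be a graph whose edges have nonnegative weights $w_{ij}$ of sum 1. In an unweighted graph all weights are $1/|E|$. Denote by $opt(G)$ the largest weight of a cut, and by $sdp(G)$ the value of the relaxation of Goemans and Williamson [GW95]:

$$
(SDP)\qquad \text{Maximize}\quad \sum_{ij\in E}w_{ij}\,\frac{1-v_i\cdot v_j}{2}\qquad\text{subject to}\quad \|v_i\|=1\ \text{ for all } i\in V.
$$

This value is also the eigenvalue bound of Delorme and Poljak [DP93, PR95]. A random hyperplane cuts an edge whose vectors form an angle $\theta$ with probability $\theta/\pi$. The ratio $2\theta/(\pi(1-\cos\theta))$ decreases up to the root $\theta_0\simeq2.3311$ of $\tan(\theta/2)=\theta$ and increases afterwards. Its minimum is $\alpha\simeq0.87856$, and so $opt(G)\ge\alpha\cdot sdp(G)$. Feige and Schechtman [FS02] showed that on general graphs $\alpha$ cannot be replaced by a larger constant.

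Feige, Karpinski and Langberg [FKL02] obtained the approximation ratio $\alpha+\Omega(1/\Delta^4)$ on graphs of degree at most $\Delta$. They add *triangle constraints*, such as $v_i\cdot v_j+v_i\cdot v_l+v_j\cdot v_l\ge-1$, to *(SDP)*. After rounding they move *misplaced* vertices, that is, vertices with most of their neighbors on their own side. The gain over $\alpha$ was raised to $\Omega(1/\Delta^3)$ in [Flo16], to $\Omega(1/(\Delta^2\log\Delta))$ in [HK23], and to $\Omega(1/(\Delta\log\Delta))$ by Buhai et al. [BGH+26]. Each of these works uses the triangle constraints and compares its cut with the value of the strengthened relaxation. For that relaxation, [BGH+26] also constructs graphs on which the ratio is at most $\alpha+O(\log^2\Delta/\Delta)$.

There is a good reason for using the constraints. Suppose that the neighbors of $i$ come in pairs $j,l$ with $v_j+v_l=2\cos\theta_0\cdot v_i$, so that $v_j,v_i,v_l$ are equally spaced points of a great circle. Since $\cos\theta_0<0$, no hyperplane has all three strictly on one side. Hence $i$ is *never* misplaced in an unweighted graph, however small its degree. The triangle constraints forbid this configuration. In [FKL02] their necessity is argued from the 5-cycle, on which *(SDP)* has ratio $0.884$. That example concerns very small degrees, and it does not tell us whether *(SDP)* itself beats $\alpha$ at any given larger degree.

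In this paper we study the quantity

$$
\alpha_\Delta=\inf\left\{\frac{opt(G)}{sdp(G)}\ :\ G\text{ has degree at most }\Delta\right\}.
$$

The best explicit bounds that we know of in the literature are $\alpha\le\alpha_\Delta\le\alpha+O(\log^2\Delta/\Delta)$. We prove that for an absolute constant $C$ and all $\Delta\ge2$,

$$
\alpha+\frac{1}{2^{25}\Delta^2}\ \le\ \alpha_\Delta\ \le\ \alpha+\frac{C}{\Delta^2}. \tag{1}
$$

The lower bound comes from an efficient rounding algorithm and holds for weighted graphs. The upper bound is attained by simple unweighted graphs. We do not improve the approximation ratio of [BGH+26]. Rather, (1) shows that no analysis based on the value of *(SDP)* can reach that ratio for large $\Delta$. Without triangle constraints the gain is of order $\Delta^{-2}$, and with them it is of order $\Delta^{-1}$ up to logarithmic factors.

We also treat larger values of the relaxation. For $\theta\in[\theta_0,\pi)$ let

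$$
s_\Delta(\theta)=\inf\left\{opt(G)\ :\ G\text{ has degree at most }\Delta,\ \ sdp(G)\ge\frac{1-\cos\theta}{2}\right\}.
$$

By [GW95], $s_\Delta(\theta)\ge\theta/\pi$. We show that for $\Delta\ge2$,

$$
s_\Delta(\theta)-\frac{\theta}{\pi}=\begin{cases}0&\text{if }\theta=\pi-\pi/q\text{ for an odd integer }q,\\[2pt] \Theta(1/\Delta^2)&\text{otherwise,}\end{cases} \tag{2}
$$

where the implied constants depend on $\theta$. In this range, then, graphs of bounded degree approach the curve of Goemans and Williamson only at the points given by odd cycles. The critical angle $\theta_0$ is not one of these points.

Both bounds come from the great circles above. Consider the vertices within distance about $1/\Delta$ of the random hyperplane. They span about a $1/\Delta^2$ fraction of the edges, and two such edges seldom meet unless they lie near a common great circle. On a circle there is a better cut than the one given by a line. Indeed $4\theta_0$ is close to $3\pi$, so multiplying angles by 4 makes adjacent vertices almost antipodal. Our algorithm lets each vertex guess its circle and then applies this map. For the upper bound we take a union of long random paths that run along great circles, and show that no cut gains more than $O(1/\Delta^2)$ over a hyperplane.

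Several ingredients come from earlier work. Multiplying angles by an integer, and more generally applying Gegenbauer polynomials, is used for solutions of dimension two and three by Avidor and Zwick [AZ05], who credit the two dimensional result to Goemans. Restricting attention to vertices near the hyperplane is from [HK23]. Shifting the threshold of a vertex according to its neighborhood is from [BGH+26]. The shifts there follow the vote of the neighbors, which cancels in the configuration above. Sampling a sparse graph on copies of the vertices of a dense one goes back to Trevisan [Tre01]. Balancing the number of nearly optimal cuts against a robust form of Borell's inequality is done in [BGH+26], and a related argument by Ghosh [Gho26] gives an error of $O(\log\Delta/\Delta)$. These constructions sample edges independently. We gain a further factor of $\Delta$ by sampling whole paths, along which the first order fluctuations cancel.

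In Section 2 we describe the rounding algorithm and prove the lower bounds in (1) and (2), together with the first case of (2). In Section 3 we construct the graphs that give the upper bounds. Throughout, $\Phi$ is the standard normal distribution function.

## 2 Rounding the relaxation

Let $G$ have degree at most $\Delta$, where $\Delta\ge2$, and no isolated vertices. Let $\{v_i\}$ be any solution of *(SDP)*, in dimension at least two. For an edge $ij$ let $\theta_{ij}$ be the angle between $v_i$ and $v_j$, and write

$$
v_j=\cos\theta_{ij}\,v_i+\sin\theta_{ij}\,\tau_{ij},
$$

where $\tau_{ij}$ is a unit vector orthogonal to $v_i$. If $\theta_{ij}\in\{0,\pi\}$, any such vector may be chosen.

The algorithm uses two independent standard Gaussian vectors $r$ and $r'$. For orthonormal vectors $v,\tau$, let $\varphi(v,\tau)$ be the polar angle of the point $(r'\cdot v,\ r'\cdot\tau)$. The parameters are an integer $k\ge1$ and a number $t\in(0,1]$.

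**Algorithm $A_{k,t}$:**

1. For each vertex $i$, let $\tau_i$ be a vector among $\{\tau_{ij}:ij\in E\}$ that minimizes $|r\cdot\tau_{ij}|$. Break ties by a fixed order.
2. Set $\xi_i=\cos(k\varphi(v_i,\tau_i))$.
3. Put $i$ in $X$ if $r\cdot v_i+t\xi_i>0$, and in $Y$ otherwise. Output $(X,Y)$.

We use two properties of the algorithm. First, given $r$, every $\xi_i$ is distributed as $\cos\omega$ for a uniform angle $\omega$. Second, $\tau_i$ and $\xi_i$ depend only on $r'$ and on the component of $r$ orthogonal to $v_i$, so they are independent of $r\cdot v_i$.

### 2.1 The ratio on graphs of degree at most Δ

**Theorem 2.1** *Let $k=4$ and $t=1/(500\Delta)$. Algorithm $A_{k,t}$ cuts every edge $ij$ with probability at least*

$$
\left(\alpha+\frac1{2^{25}\Delta^2}\right)\frac{1-v_i\cdot v_j}{2}.
$$

*In particular, $\alpha_\Delta\ge\alpha+2^{-25}\Delta^{-2}$.*

The proof rests on two lemmas, which hold for all $k$ and $t$. Let $g_1,g_2$ be standard normal variables with correlation $\cos\theta$, and let $Q(\theta;a,b)$ be the probability that $g_1+a$ and $g_2+b$ have different signs. The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density [Pla54]. Therefore

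$$
\frac{\partial Q}{\partial\theta}=\frac1\pi\exp\left(-\frac{a^2+b^2-2ab\cos\theta}{2\sin^2\theta}\right). \tag{3}
$$

The first lemma says that no edge loses much.

**Lemma 2.2** *An edge of angle $\theta$ is cut with probability at least $(1-2t)\theta/\pi$.*

**Proof:** Let the edge be $ij$, and suppose first that $\theta\le\pi/2$. Put $p(x)=\Pr[x+t\cos\omega>0]$. Given $r$, the edge is cut with probability at least $|p(r\cdot v_i)-p(r\cdot v_j)|$. This is the probability that it is cut when both endpoints receive the same shift $t\cos\omega$. For $|a|\le t$, formula (3) gives

$$
Q(\theta;a,a)=\frac1\pi\int_0^\theta e^{-a^2/(1+\cos s)}\,ds\ge(1-t^2)\frac\theta\pi,
$$

which suffices.

Now let $\theta>\pi/2$. The shift moves a given vertex across the hyperplane with probability at most $t/\sqrt{2\pi}\le t/2$. So the edge is cut with probability at least $\theta/\pi-t\ge(1-2t)\theta/\pi$. $\square$

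The second lemma provides the gain.

**Lemma 2.3** *An edge of angle $\theta\in[\pi/2,\pi)$ is cut with probability at least*

$$
\frac\theta\pi+t^2\,\frac{\cos\theta-\cos k\theta}{2\pi\sin\theta}-\frac{k\Delta t^3}{3}\tan^2\frac\theta2 .
$$

**Proof:** Let the edge be $ij$. We compare the algorithm with an *ideal* rounding of this edge, in which both endpoints use the plane of $v_i$ and $v_j$. That is, $\xi_i$ and $\xi_j$ are replaced by

$$
\xi_i^*=\cos(k\varphi(v_i,\tau_{ij})),\qquad \xi_j^*=\cos(k\varphi(v_j,\tau_{ji})).
$$

**Step 1: the ideal rounding.** The pair $(\xi_i^*,\xi_j^*)$ is independent of $r$ and is distributed as $(\cos k\omega,\ \cos k(\theta-\omega))$. Both variables have second moment $1/2$, and $E[\xi_i^*\xi_j^*]=\frac12\cos k\theta$.

Let $|a|,|b|\le t$. We have

$$
Q(\pi/2;a,b)=\tfrac12-\tfrac12(2\Phi(a)-1)(2\Phi(b)-1)\ \ge\ \tfrac12-\frac{ab}{\pi}-\frac{t^4}{3\pi},
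$$

because $2\Phi(a)-1=\sqrt{2/\pi}\,a\,\eta$ for some $\eta\in[1-a^2/6,1]$. Integrate (3) from $\pi/2$ to $\theta$, using $e^{-z}\ge1-z$. The increase in $Q$ is at least

$$
\frac{\theta}{\pi}-\frac12+\frac{(a^2+b^2)\cos\theta-2ab}{2\pi\sin\theta}+\frac{ab}{\pi}.
$$

Add the two estimates, substitute $a=t\xi_i^*$ and $b=t\xi_j^*$, and take expectations. The ideal rounding cuts the edge with probability at least

$$
\frac\theta\pi+t^2\,\frac{\cos\theta-\cos k\theta}{2\pi\sin\theta}-\frac{t^4}{3\pi}. \tag{4}
$$

**Step 2: close planes give close shifts.** Let $\tau,\tau'$ be fixed unit vectors orthogonal to $v$, spanning lines at angle $\beta\in[0,\pi/2]$. We claim that

$$
E_{r'}\,\big|\cos k\varphi(v,\tau)-\cos k\varphi(v,\tau')\big|\le k\sin\beta. \tag{5}
$$

Changing the sign of $\tau'$ does not change $\cos k\varphi(v,\tau')$. So we may assume that $\tau$ can be rotated to $\tau'$ at unit speed in time $\beta$, along a path $\tau(s)$ orthogonal to $v$. The derivative of $\varphi(v,\tau(s))$ is $xz/(x^2+y^2)$, where $x=r'\cdot v$, $y=r'\cdot\tau(s)$ and $z=r'\cdot\dot\tau(s)$ are independent standard normal variables. Passing to polar coordinates for $(x,y)$, its expected absolute value is

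$$
\sqrt{\frac2\pi}\cdot\frac2\pi\cdot\sqrt{\frac\pi2}=\frac2\pi.
$$

The left side of (5) is therefore at most $2k\beta/\pi\le k\sin\beta$.

**Step 3: the comparison.** Let $\mathcal B$ be the event that $|r\cdot v_i|\le t$ and $|r\cdot v_j|\le t$. Fix $r$ outside $\mathcal B$. Then the side of one endpoint is determined by $r$ and is the same in both roundings. The side of the other endpoint has the same distribution in both roundings. Hence the two conditional probabilities of cutting the edge are *equal*. It remains to bound the probability that $\mathcal B$ occurs and the roundings disagree on an endpoint, say $i$.

Put $b=r\cdot\tau_{ij}$ and $t'=t\tan(\theta/2)$. On $\mathcal B$ we have $|b|\le t(1+|\cos\theta|)/\sin\theta=t'$. The roundings disagree on $i$ only if $-r\cdot v_i$ lies between $t\xi_i$ and $t\xi_i^*$. Since $r\cdot v_i$ is independent of $(b,\xi_i,\xi_i^*)$, the probability in question is at most

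$$
\frac{t}{\sqrt{2\pi}}\,E\big[\,|\xi_i-\xi_i^*|\cdot\mathbf 1_{|b|\le t'}\big]. \tag{6}
$$

Let $l\ne j$ be a neighbor of $i$, and let $\beta_l$ be the angle between the lines of $\tau_{il}$ and $\tau_{ij}$. If $\beta_l=0$, choosing $\tau_{il}$ gives $\xi_i=\xi_i^*$. Otherwise, given $b$, the variable $r\cdot\tau_{il}$ is normal with standard deviation $\sin\beta_l$. The algorithm can choose $\tau_{il}$ only if $|r\cdot\tau_{il}|\le|b|$, which has conditional probability at most $2|b|/(\sqrt{2\pi}\sin\beta_l)$. When we multiply by the bound (5), the factor $\sin\beta_l$ cancels. Summing over $l$,

$$
E\big[\,|\xi_i-\xi_i^*|\ \big|\ b\,\big]\le\frac{2k(\Delta-1)|b|}{\sqrt{2\pi}}.
$$

As $E[|b|\mathbf 1_{|b|\le t'}]\le t'^2/\sqrt{2\pi}$, the quantity (6) is at most $2k(\Delta-1)tt'^2/(2\pi)^{3/2}$. Subtract this from (4) once for each endpoint. The lemma follows from $4/(2\pi)^{3/2}<1/3$ and $t^4/(3\pi)\le ktt'^2/3$. $\square$

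**Proof of Theorem 2.1:** We distinguish two cases according to the angle $\theta$ of the edge. Note that $126^\circ<\theta_0<140^\circ$.

**Case 1:** $\theta\notin[126^\circ,140^\circ]$. The ratio $2\theta/(\pi(1-\cos\theta))$ exceeds $0.8808$ at both ends of this interval, and hence outside it. Since $t\le0.001$, Lemma 2.2 shows that the edge is cut with probability at least $0.879\,(1-\cos\theta)/2$.

**Case 2:** $\theta\in[126^\circ,140^\circ]$. Here $\cos4\theta\le-0.8$, so $\cos\theta-\cos4\theta$ is concave. At the two ends it exceeds $0.2212$ and $0.1736$ respectively. Also $\sin\theta\le0.81$ and $\tan^2(\theta/2)\le7.55$. By Lemma 2.3 the edge is cut with probability at least

$$
\frac\theta\pi+(0.034-0.021)\,t^2\ \ge\ \alpha\,\frac{1-\cos\theta}{2}+\frac{1}{2^{25}\Delta^2}. \qquad\square
$$

### 2.2 Larger values of the relaxation

**Theorem 2.4** *Let $\theta_*\in[\theta_0,\pi)$. If $\theta_*=\pi-\pi/q$ for an odd integer $q$, then $s_\Delta(\theta_*)=\theta_*/\pi$ for all $\Delta\ge2$. Otherwise there is a constant $c>0$, depending only on $\theta_*$, such that $s_\Delta(\theta_*)\ge\theta_*/\pi+c/\Delta^2$ for all $\Delta\ge2$.*

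**Proof:** Write $y(\theta)=(1-\cos\theta)/2$, and define

$$
\ell(y)=\frac{\theta_*}\pi+\frac{2(y-y(\theta_*))}{\pi\sin\theta_*},\qquad D(\theta)=\theta-\pi\,\ell(y(\theta)).
$$

Then $D'(\theta)=1-\sin\theta/\sin\theta_*$. So $D$ strictly increases up to $\pi-\theta_*$, strictly decreases from there to $\theta_*$, and strictly increases afterwards. Moreover $D(\theta_*)=0$ and $D(0)=\tan(\theta_*/2)-\theta_*\ge0$. Hence $D\ge0$ on $[0,\pi]$. Since $\ell$ is affine and increasing, averaging over the edges gives the known bound $s_\Delta(\theta_*)\ge\theta_*/\pi$.

Suppose that $\theta_*=\pi-\pi/q$ with $q$ odd. The cycle of length $q$ can be placed on a circle with all edges at angle $\theta_*$, and its maximum cut is $1-1/q=\theta_*/\pi$. This proves the first assertion.

For any other $\theta_*$ there is an integer $k\ge1$ with $\cos k\theta_*<\cos\theta_*$. To see this, consider the positive multiples of $\theta_*$ modulo $2\pi$. Either they are dense, or they include $\pi$, or they are the multiples of $2\pi/q$ for an odd $q$. In the last case those closest to $\pi$ are $\pi\pm\pi/q$, and $\theta_*$ is not one of them.

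Fix such a $k$, and a closed interval $I\subset(\pi/2,\pi)$ with $\theta_*$ in its interior, on which $\cos k\theta<\cos\theta$. By the shape of $D$, and since $D'(0)=1$, there is $\delta>0$ with $D(\theta)\ge\delta\theta$ outside $I$. Run $A_{k,t}$ with $t=c_1/\Delta$, where $c_1>0$ is a small constant depending on $\theta_*$.

By Lemma 2.3, an edge of angle $\theta\in I$ is cut with probability at least $\ell(y(\theta))+c_2/\Delta^2$, for a constant $c_2>0$. By Lemma 2.2, if $2t\le\delta/2$, an edge of angle $\theta\notin I$ is cut with probability at least $\ell(y(\theta))+\delta\theta/(2\pi)$. As $y(\theta)\le\min(1,\theta)$, both bounds are at least $\ell(y(\theta))+c_3\,y(\theta)/\Delta^2$, for a constant $c_3>0$. Averaging over the edges of a solution of value at least $y(\theta_*)$ proves the second assertion. $\square$

## 3 Graphs on which the bounds are tight

**Theorem 3.1** *For every $\theta\in(\pi/2,\pi)$ there is a constant $C_\theta$ with the following property. For every $\Delta\ge2$ there is a simple unweighted graph $G$ of degree at most $\Delta$ such that*

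$$
sdp(G)\ge\frac{1-\cos\theta}2\qquad\text{and}\qquad opt(G)\le\frac\theta\pi+\frac{C_\theta}{\Delta^2}.
$$

This is the upper bound in (2). Taking $\theta=\theta_0$ gives the upper bound in (1).

Fix $\theta$, and put $\rho=-\cos\theta\in(0,1)$ and $\sigma=\sin\theta$. In this section the letter $C$ and the constants in $O(\cdot)$ depend on $\theta$ alone. In particular they do not depend on $\Delta$ or on the dimension.

Let $A,B$ be independent standard Gaussian vectors in $R^N$, and define

$$
Z_j=\cos(j\theta)A+\sin(j\theta)B\qquad(j\in\mathbb Z).
$$

This is a stationary sequence of standard Gaussian vectors. Consecutive terms have correlation $-\rho$, and $Z_{j-1}+Z_{j+1}=-2\rho Z_j$. Our graph will be a union of paths sampled from this sequence. We first study fractional cuts of $R^N$ and then pass to finite graphs.

### 3.1 Cuts of Gaussian space

For a measurable function $F:R^N\to[-1,1]$ write $F_j=F(Z_j)$. Let $H(\mu)$ be the entropy, with natural logarithms, of a random sign of mean $\mu$. Define

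$$
\mathcal V(F)=E\Big[(1-F_0^2)\big((F_{-1}+F_1)^2+1-F_1^2\big)\Big],\qquad \mathcal H(F)=E[H(F_0)].
$$

The first quantity will control the fluctuation of a cut in the sampled graph. The second will control the number of cuts.

**Lemma 3.2** *There are constants $\kappa,C>0$, depending only on $\theta$, such that for every $N$ and every $F$ there is a number $L\ge0$ with*

$$
\text{(a)}\ \ E[F_0F_1]\ge1-\frac{2\theta}\pi+\kappa L,\qquad \text{(b)}\ \ \mathcal V(F)\le CL,\qquad \text{(c)}\ \ \mathcal H(F)\le C\sqrt L .
$$

The number $L$ will be a weighted distance from $F$ to a halfspace. Part (a) is a robust form of Borell's inequality. Closely related estimates, with the distance between centroids in place of $L$, are given by Eldan [Eld15] and Heilman [Hei21]. We derive the form that we need from the qualitative result stated below. Part (b) is where the great circles are used.

Norms and inner products of functions are taken with respect to the standard Gaussian measure $\gamma$. Let $T_\eta$ be the noise operator, which multiplies the Hermite component of degree $d$ by $\eta^d$. Put $T=T_\rho$, $U=T_{\sqrt\rho}$ and $p=1+\rho<2$, so that $\langle f,Tf\rangle=\|Uf\|_2^2$. A *halfspace function* is a function $h(x)=\operatorname{sgn}(e\cdot x)$ with $\|e\|=1$. It satisfies $\langle h,Th\rangle=2\theta/\pi-1$ and $E[x\,h(x)]=\sqrt{2/\pi}\,e$. We use three published results, each valid in every dimension.

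- **Hypercontractivity** [Nel73]. $\|Uf\|_2\le\|f\|_p$ for all $f$.
- **Borell's inequality** [Bor85]. If $f$ has values in $\{-1,1\}$ and mean zero, then $\langle f,Tf\rangle\le2\theta/\pi-1$.
- **Robustness** [MN15] (see also [Eld15]). For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $\rho$, such that every such $f$ with $\langle f,Tf\rangle\ge2\theta/\pi-1-\delta$ is within $L^2$ distance $\varepsilon$ of a halfspace function.

We begin in one dimension. Let

$$
\psi(s)=(T\operatorname{sgn})(s)=2\Phi(\rho s/\sigma)-1.
$$

By concavity, $\psi(1)\min(1,|s|)\le|\psi(s)|\le C|s|$. Write $Uf=\int f(s)K_s\,d\gamma(s)$, where $K_s\in L^2(\gamma)$ is the Mehler kernel of $U$. Mehler's formula gives

$$
\langle K_s,K_{s'}\rangle=\frac1\sigma\exp\left(\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2\sigma^2}\right).
$$

Hence $\|K_0\|_2=\sigma^{-1/2}$, and $\|K_s-K_0\|_2\le C|s|$ for $|s|\le1$.

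**Lemma 3.3** *Let $f:R\to[-2,2]$ be measurable, and let $m=\int|f||\psi|\,d\gamma$. Then:*

*(i) $\big\|Uf-(\int f\,d\gamma)K_0\big\|_2\le Cm^{1/p}$.*

*(ii) Each of $\int_0^\infty|f|\,d\gamma$ and $\int_{-\infty}^0|f|\,d\gamma$ is at most $\sqrt{2\sigma m/\rho}+Cm$.*

**Proof:** For (i), split $f$ into its restrictions to $|s|\le1$ and $|s|>1$. The first contributes at most $\int_{|s|\le1}|f(s)|\,\|K_s-K_0\|_2\,d\gamma\le Cm$. The second is bounded by 2 and has $L^1$ norm at most $Cm$. By hypercontractivity it contributes at most $Cm^{1/p}+Cm$. As $m\le2$, this proves (i).

For (ii), let $a=\int_0^\infty|f|\,d\gamma\in[0,1]$, and choose $b\in[0,\infty]$ with $2\gamma([0,b])=a$. Since $\psi$ is increasing and $|f|\le2$, we have $m\ge J(a)$, where $J(a)=2\int_0^b\psi\,d\gamma$. The function $J$ is continuous and positive on $(0,1]$. Expanding at zero gives $J(a)=\rho a^2/(2\sigma)+O(a^4)$. Therefore $a^2\le CJ(a)$ and $a\le\sqrt{2\sigma J(a)/\rho}+Ca^2$ on all of $[0,1]$. This proves the first bound, and the second is symmetric. $\square$

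**Proof of Lemma 3.2:** Choose coordinates $x=(s,y)\in R\times R^{N-1}$ in which $E[xF(x)]$ is a nonnegative multiple of the first unit vector. Define

$$
h(x)=\operatorname{sgn}(s),\qquad g=h-F,\qquad L=2\langle g,Th\rangle=2E\big[|g|\,|\psi(s)|\big]\in[0,4].
$$

The two expressions for $L$ agree because $s\,g(s,y)\ge0$. Let $m(y)=\int|g(s,y)||\psi(s)|\,d\gamma(s)$. Then $0\le m\le2$ and $E[m]=L/2$. Write $U=U_sU_y$ for the factorization of $U$ over the two groups of variables.

**Part (a).** We have $E[F_0F_1]=\langle F,T_{-\rho}F\rangle$. Replacing $F$ by its odd part does not increase this quantity, and it changes neither $E[xF(x)]$ nor $L$. So assume that $F$ is odd. We must then prove $D\ge\kappa L$, where

$$
D=\langle h,Th\rangle-\langle F,TF\rangle=L-\|Ug\|_2^2 .
$$

*Small $L$.* Let $a(y)=\int g(s,y)\,d\gamma(s)$. By Lemma 3.3(i),

$$
U_sg(\cdot,y)=a(y)K_0+e_y,\qquad \|e_y\|_2\le Cm(y)^{1/p}.
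$$

Apply $U_y$. By Minkowski's inequality and hypercontractivity, the contribution of $e_y$ has norm at most $C\|U_y(m^{1/p})\|_2\le C\|m^{1/p}\|_p\le CL^{1/p}$. Hence

$$
\|Ug\|_2\le\sigma^{-1/2}\|U_ya\|_2+CL^{1/p}. \tag{7}
$$

The function $a$ is odd, and $E[y\,a(y)]=0$ by the choice of coordinates. So $a=\Pi a$, where $\Pi$ is the projection on Hermite degrees at least 3. The function $g(\cdot,y)$ has opposite signs on the two half-lines. Thus Lemma 3.3(ii) lets us write $a=a_1+a_2$ with $|a_1|\le\sqrt{2\sigma m/\rho}$ and $|a_2|\le Cm$. It follows that

$$
\|U_ya\|_2\le\|\Pi U_ya_1\|_2+\|U_ya_2\|_2\le\rho^{3/2}\|a_1\|_2+\|a_2\|_p\le\rho\sqrt{\sigma L}+CL^{1/p}.
$$

With (7) this gives $\|Ug\|_2\le\rho\sqrt L+CL^{1/p}$. Since $1/p>1/2$ and $\rho^2<\rho$, there is a constant $L_0>0$ such that $L\le L_0$ implies $\|Ug\|_2^2\le\rho L$. In this case $D\ge(1-\rho)L$.

*Large $L$.* As $L\le4$, it suffices to show that $D\ge0$, and that $L\to0$ as $D\to0$, uniformly in $N$ and $F$. Add a Gaussian coordinate $z$, and let

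$$
f(x,z)=\operatorname{sgn}\big(F(x)+1-2\Phi(z)\big).
$$

Then $f$ has mean zero, and its average over $z$ is $F$. Comparing Hermite expansions,

$$
\langle f,Tf\rangle\ge\langle F,TF\rangle+\rho\,(E[zf])^2 .
$$

Borell's inequality gives $\rho(E[zf])^2\le D$. By robustness, $f$ is within $L^2$ distance $\varepsilon(D)$ of a halfspace function, where $\varepsilon(D)\to0$ as $D\to0$. So the vector $E[(x,z)f]$ has length at least $\sqrt{2/\pi}-\varepsilon(D)$, and

$$
E[sF]=\|E[xF]\|\ge\sqrt{2/\pi}-\varepsilon(D)-\sqrt{D/\rho}.
$$

Finally, $L\le CE[sg]=C(\sqrt{2/\pi}-E[sF])\le C(\varepsilon(D)+\sqrt{D/\rho})$. This proves (a).

**Part (b).** Return to the original $F$. Put $u=|g|$, $u_j=u(Z_j)$ and $h_j=h(Z_j)$. Pointwise,

$$
1-F^2\le2u,\qquad (F_{-1}+F_1)^2\le2\big(|h_{-1}+h_1|+u_{-1}+u_1\big).
$$

The first coordinates of $Z_{\pm1}$ are $-\rho A_1\pm\sigma B_1$. They have the same sign exactly when $\sigma|B_1|<\rho|A_1|$. Given $Z_0=A$, this has probability $|\psi(A_1)|$. Hence $E[u_0|h_{-1}+h_1|]=L$, and

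$$
\mathcal V(F)\le4L+12E[u_0u_1].
$$

The two parts of Lemma 3.3 give $\|U_su(\cdot,y)\|_2\le C\sqrt{m(y)}$. Since $U_y$ is a contraction,

$$
E[u_0u_1]=\langle u,T_{-\rho}u\rangle\le\|Uu\|_2^2\le CE[m]\le CL .
$$

**Part (c).** A random sign of mean $F(x)$ differs from $h(x)$ with probability $u(x)/2$. For every $\lambda\ge0$, the entropy of an event of probability $\eta$ is at most $\lambda\eta+\ln(1+e^{-\lambda})\le\lambda\eta+e^{-\lambda}$. Apply this with $\lambda=\Lambda|\psi(s)|$, where $\Lambda>0$. We get

$$
\mathcal H(F)\le\frac{\Lambda L}4+E\big[e^{-\Lambda|\psi(s)|}\big]\le\frac{\Lambda L}4+\frac C\Lambda .
$$

Optimizing over $\Lambda$ proves (c). $\square$

### 3.2 The sampled graph

We need one concentration bound.

**Lemma 3.4** *Consider a collection of disjoint paths whose vertices carry independent random signs $f_a$ with means $\mu_a$. Let $S=\sum_{ab}f_af_b$, the sum being over the edges, and let*

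$$
W=\sum_a(1-\mu_a^2)\Big(\sum_{b\sim a}\mu_b\Big)^2+\sum_{ab}(1-\mu_a^2)(1-\mu_b^2).
$$

*For $0<\lambda\le1/12$ and $R>0$,*

$$
\Pr\big[S<E[S]-3\lambda W-R/\lambda\big]\le e^{-R}.
$$

**Proof:** Write

$$
S-E[S]=\sum_a(f_a-\mu_a)\sum_{b\sim a}\mu_b+\sum_{ab}(f_a-\mu_a)(f_b-\mu_b),
$$

and split the edges of the last sum into two matchings. We obtain three sums, each consisting of independent terms of mean zero and absolute value at most 4. The variances of all the terms add up to $W$. By Hölder's inequality with exponents $3,3,3$, and by $e^z\le1+z+z^2$ for $|z|\le1$, we have $E[e^{-\lambda(S-E[S])}]\le e^{3\lambda^2W}$. Now apply Markov's inequality. $\square$

**Proof of Theorem 3.1:** We may assume that $\Delta$ is large in terms of $\theta$. The remaining degrees are covered by a single edge, after increasing $C_\theta$.

**The construction.** Divide each axis of $R^N$ into $b$ intervals of equal Gaussian measure. This gives $M=b^N$ *cells* of equal measure. Write $c(x)$ for the cell containing $x$. In each cell $c$ choose a nonzero point, and normalize it to a unit vector $z_c$. As $N\to\infty$, the angle between $Z_0$ and $Z_1$ tends to $\theta$ in probability. For fixed $N$ and $x\neq0$, the vector $z_{c(x)}$ tends to $x/\|x\|$ as $b\to\infty$. So we can fix $N$ and then $b$ such that

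$$
E\big[z_{c(Z_0)}\cdot z_{c(Z_1)}\big]\le\cos\theta+\Delta^{-2}. \tag{8}
$$

Let $q=\Delta^2$, and let $\ell$ tend to infinity through multiples of $10(q+1)$. Each cell receives $\ell$ vertices, for a total of $n=M\ell$. Sample

$$
P=\frac{\Delta n}{10(q+1)}
$$

walks of length $q$ independently, as follows. Draw $Z_0,\dots,Z_q$, and for each $j$ choose the $j$th vertex of the walk uniformly and independently in the cell $c(Z_j)$. Let $G_0$ be the union of the walks, with loops and parallel edges retained. It has $Pq\ge\Delta n/20$ edges.

**The value of the relaxation.** Reveal the cells visited by the walks, but not yet the vertices. The number of possible cell sequences does not depend on $\ell$. So with probability tending to one, their empirical distribution is within total variation distance $\Delta^{-2}$ of the distribution of $(c(Z_0),\dots,c(Z_q))$. Fix cell sequences with this property. Assign the vector $z_c$ to all vertices of the cell $c$. By (8),

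$$
sdp(G_0)\ge\frac{1-\cos\theta}2-O(\Delta^{-2}). \tag{9}
$$

**The maximum cut.** View a cut as a function $f$ from the vertices to $\{-1,1\}$. Its *profile* is the function $F:R^N\to[-1,1]$ whose value on each cell is the average of $f$ over the vertices of that cell. There are at most $(\ell+1)^M$ profiles. By the entropy bound for binomial coefficients, at most $e^{n\mathcal H(F)}$ cuts have profile $F$.

Fix a cut $f$ with profile $F$, and let $S$ be the sum of $f(a)f(a')$ over the edges $aa'$ of $G_0$. The cut contains a fraction $\frac12(1-S/(Pq))$ of the edges. Given the cells, the values of $f$ at the $P(q+1)$ positions of the walks are independent signs, with means given by $F$. So Lemma 3.4 applies. By stationarity and by our choice of cell sequences,

$$
\frac{E[S]}{Pq}\ge E[F_0F_1]-O(\Delta^{-2}),\qquad \frac{W}{Pq}\le\mathcal V(F)+\frac2q+O(\Delta^{-2}).
$$

The term $2/q$ accounts for the two ends of each walk. These bounds are uniform in $F$, because each walk contributes at most $q$ to $|E[S]|$ and at most $5q$ to $W$.

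Let $\kappa,C$ be the constants of Lemma 3.2, and put $\lambda=\min(1/12,\ \kappa/(6C))$. Apply Lemma 3.4 with $R=n(\mathcal H(F)+1/\Delta)$. The union bound over all cuts gives a failure probability of at most $(\ell+1)^Me^{-n/\Delta}$, which tends to zero. Outside the failure event, every cut satisfies

$$
\begin{aligned}
\frac S{Pq}&\ge E[F_0F_1]-3\lambda\,\mathcal V(F)-\frac{20\,\mathcal H(F)}{\lambda\Delta}-O(\Delta^{-2})\\
&\ge1-\frac{2\theta}\pi+\frac\kappa2L-\frac{20C\sqrt L}{\lambda\Delta}-O(\Delta^{-2})\\
&\ge1-\frac{2\theta}\pi-O(\Delta^{-2}).
\end{aligned}
$$

The second line uses Lemma 3.2, and the third minimizes a quadratic polynomial in $\sqrt L$. Thus, with probability tending to one, $G_0$ satisfies both (9) and

$$
opt(G_0)\le\frac\theta\pi+O(\Delta^{-2}). \tag{10}
$$

**Bounding the degree.** Delete the following edges from $G_0$:

- the edges of every walk that repeats a vertex;
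- every edge parallel to an edge of another walk;
- every edge with an endpoint that lies on more than $\Delta/2$ walks.

The remaining graph is simple and has degree at most $\Delta$. We bound the probability that a given edge of a given walk is deleted, now without conditioning on the cells.

The first rule applies with probability at most $(q+1)^2/\ell$. The second applies with probability at most $2Pq/(n\ell)\le\Delta/\ell$. Both bounds tend to zero. For the third rule, note that each position of a walk is uniform over the $n$ vertices. The number $\nu$ of other walks through a given endpoint is therefore binomial with mean at most $P(q+1)/n=\Delta/10$. So $E[2^\nu]\le e^{\Delta/10}$, and

$$
\Pr[\nu>\Delta/2-1]\le e^{\Delta/10}\,2^{1-\Delta/2}=O(\Delta^{-2}).
$$

For large $\ell$, Markov's inequality shows that with probability at least $1/2$ only an $O(\Delta^{-2})$ fraction of the edges is deleted. Choose an outcome for which this holds together with (9) and (10). The remaining graph then satisfies (9) and (10), with larger constants.

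Finally, add isolated edges until they form a fraction $C'/\Delta^2$ of all edges, up to rounding. An isolated edge has value 1 in the relaxation, and $1>(1-\cos\theta)/2$. For a suitable constant $C'$ depending on $\theta$, the value of the relaxation therefore rises to at least $(1-\cos\theta)/2$. The maximum cut rises by $O(\Delta^{-2})$. This completes the proof of Theorem 3.1, and with it the proofs of (1) and (2). $\square$
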